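# Tridiagonal forms of quasi-Newton matrices in $\mathcal O(n^2)$ operations per trust region iteration

Claude

*Autonomous unpublished manuscript*

A quasi-Newton trust region algorithm solves the system $(B+\lambda I)d=-g$ for several values of $\lambda$, and then changes the symmetric $n\times n$ matrix $B$ by a term of rank at most two. Powell (1997) reduced the average work per iteration to $\mathcal O(n^{11/5})$ by keeping $\Omega^TB\,\Omega$ in band form, where $\Omega$ is orthogonal. We show that, in exact real arithmetic with square roots, $\Omega^TB\,\Omega$ can be kept tridiagonal using $\mathcal O(n^2)$ operations on every iteration and $\mathcal O(n^2)$ storage, after $\mathcal O(n^3)$ preliminary operations. The matrix $\Omega$ is held implicitly and is applied to a vector in $\mathcal O(n^2)$ operations, and each trial $\lambda$ costs $\mathcal O(n)$. The procedure is deterministic, accepts all symmetric matrices, and does not use fast matrix multiplication. The order $n^2$ is optimal when $g$ is arbitrary new data. We also prove Powell's conjecture that $\mathcal O(n)$ Givens rotations cannot in general restore tridiagonal form after a rank one change. Rounding errors are not analysed.

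## 1. Introduction

A trust region algorithm for minimizing a function of $n$ variables obtains a trial step $d$ by minimizing $g^Td+\frac12d^TBd$ subject to $\|d\|\le\Delta$. Here $g$ is the current gradient, $B$ is a symmetric estimate of the second derivative matrix, and the norm is Euclidean. The method of Moré and Sorensen (1983) adjusts the parameter $\lambda$ of the system

$$(B+\lambda I)\,d=-g, \tag{1.1}$$

and each trial value costs $\mathcal O(n^3)$ operations if a dense matrix is factorized. In quasi-Newton algorithms, however, successive matrices are closely related. By splitting each rank two correction into two parts, we may assume that

$$B_k=B_{k-1}+\phi_k r_kr_k^T,\qquad k=1,2,3,\ldots, \tag{1.2}$$

where $\phi_k\in\mathcal R$ and $r_k\in\mathcal R^n$ become known on the $k$-th *step*. An iteration includes at most two steps.

Powell (1997) maintains an orthogonal matrix $\Omega_k$ such that $M_k=\Omega_k^TB_k\Omega_k$ is banded, and he replaces equation (1.1) by

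$$(M_k+\lambda I)(\Omega_k^Td)=-\Omega_k^Tg. \tag{1.3}$$

His average work per iteration is $\mathcal O(n^{7/3})$ when $\Omega_k$ is explicit. It is $\mathcal O(n^{11/5})$, with storage of the same magnitude, when $\Omega_k$ is a list of rotations that is restarted periodically. The band has to be wide in both cases. He asks whether a tridiagonal $M_k$ can be updated in fewer than $\mathcal O(n^3)$ operations, and he conjectures that $\mathcal O(n)$ rotations are insufficient for this task.

Other work provides bounds that are nearly quadratic. An eigenvalue decomposition can be updated approximately, to precision $\varepsilon$, in $\mathcal O(n^2)$ operations times a power of $\log(1/\varepsilon)$ by the fast multipole method (Gu and Eisenstat, 1994). The closest exact result that we know is due to Frandsen and Sankowski (2011). They maintain normal forms, including a tridiagonal one, and the characteristic polynomial. A rank one change takes $\mathcal O(n^2\log n)$ randomized time in the generic symmetric case, and their general bound is larger by a factor equal to the number of invariant factors. That number is close to $n$ during the early iterations from the usual choice $B_0=I$. Karczmarz and Sankowski (2023) and van den Brand, Karczmarz and Patel (2026) update the Frobenius form of a generic matrix, their bounds for a general rank one change being randomized and quadratic up to logarithmic factors. Finally, if Powell's restarts were done in $\mathcal O(n^{5/2})$ operations by fast matrix multiplication, then his expression (4.3) would give an average of $\mathcal O(n^2)$ operations, but with a band-width of magnitude $n^{1/2}$ and $\mathcal O(n^2)$ work for every trial $\lambda$.

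Our main result has no logarithmic factor, averaging, randomization or genericity assumption. Throughout, an operation is an exact real addition, subtraction, multiplication, division, square root or comparison.

**Theorem 1:** *Let $B_0$ be any real symmetric $n\times n$ matrix, and let the changes (1.2) be arbitrary. There is a deterministic procedure that uses $\mathcal O(n^2)$ storage, $\mathcal O(n^3)$ preliminary operations and $\mathcal O(n^2)$ operations on every step, and that provides at the end of the $k$-th step*

*(a) the elements of a tridiagonal matrix $M_k=\Omega_k^TB_k\Omega_k$, where $\Omega_k$ is orthogonal, and*

*(b) a representation of $\Omega_k$ that gives $\Omega_kv$ and $\Omega_k^Tv$ in $\mathcal O(n^2)$ operations for any $v\in\mathcal R^n$.*

*Fast matrix multiplication is not required. If $B_0$ is tridiagonal, then the preliminary work is only $\mathcal O(n^2)$.*

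The trust region subproblem is invariant under orthogonal changes of variables. Therefore the whole adjustment of $\lambda$, including the treatment of indefinite and singular matrices, can be applied to the system (1.3). An iteration that tries $\Lambda$ values takes $\mathcal O(n^2+n\Lambda)$ operations. Moreover, the three term recurrence for $\det(xI-M_k)$ gives the characteristic polynomial of $B_k$ in $\mathcal O(n^2)$ operations. For real symmetric matrices, this closes the gap between the upper bounds of Frandsen and Sankowski (2011) and their lower bound of magnitude $n^2$.

Section 2 proves Powell's conjecture, which explains why we do not restrict ourselves to rotations. Section 3 contains the main construction. It reduces a band-width of magnitude $b$ by a constant factor, the work being less than the usual $n^2b$ by the factor $(b/n)^{1/5}$. In Section 4 this factor allows all band-widths to be maintained together, which proves Theorem 1, and we show that the order $n^2$ cannot be lowered. Section 5 gives two variations. One uses only Householder reflections, and the other uses Strassen's multiplication to achieve an average of $4n^2+o(n^2)$ operations per iteration.

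## 2. Tridiagonal updating by rotations

We call a Givens rotation *adjacent* if it mixes two consecutive coordinates. In addition to his conjecture, Powell (1997) gives an argument, which he states is incomplete, that the number of adjacent rotations has to be of magnitude $n^2$. Stewart (1997) proves a related bound in a graph-theoretic model of sparsity patterns. The following theorem allows any angles and any cancellation.

**Theorem 2:** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$, each of the following statements holds on a nonempty open set of pairs $(M,r)$, where $M$ is symmetric and tridiagonal and $r\in\mathcal R^n$.*

*(a) If $\Omega$ is a product of $m$ Givens rotations and $\Omega^T(M+rr^T)\Omega$ is tridiagonal, then $m\ge\gamma\,n\log n$.*

*(b) If $\Omega$ is such a product and its rotations are adjacent, then $m\ge\gamma\,n^2$.*

**Proof:** The products of at most $m$ rotations of either kind form a compact set, so the pairs that can be made tridiagonal by one of them form a closed set. Hence one example for each statement is enough. We let $C$ denote various absolute constants.

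Put $N=\lfloor n/3\rfloor$ and $\theta=\pi/(N+1)$. Let $T$ be the $N\times N$ tridiagonal matrix with zero diagonal and unit off-diagonal elements. It has the distinct eigenvalues $\mu_i=2\cos i\theta$, $1\le i\le N$, with unit eigenvectors $v_i$ whose components are $\{2/(N+1)\}^{1/2}\sin(ix\theta)$, $1\le x\le N$. We set $M=T\oplus T\oplus T\oplus3I_{n-3N}$, and we let $V_i$ be the $n\times3$ matrix whose columns are the three copies of $v_i$. Let $u_1=(1,0,0)^T$, $u_2=(0,1,0)^T$ and $u_3=3^{-1/2}(1,1,1)^T$. For a function $\chi$ from $\{1,\ldots,N\}$ to $\{1,2,3\}$, to be chosen later, we define

$$r=\sum_{i=1}^N V_iu_{\chi(i)},\qquad A=M+rr^T.$$

If $Az=\mu_iz$, then the scalar product of this equation with $V_iu_{\chi(i)}$ gives $r^Tz=0$. Hence the eigenspace of $A$ for $\mu_i$ is $\{V_iy:y\perp u_{\chi(i)}\}$, which has dimension two.

Suppose that $\Omega^TA\,\Omega$ is tridiagonal. It is a direct sum of unreduced tridiagonal blocks, each having simple eigenvalues, so every $\mu_i$ belongs to exactly two blocks. By averaging over all choices, we can give the blocks signs $\pm1$ so that the two signs differ for at least $N/2$ values of $i$. Let $\Sigma$ be the corresponding diagonal matrix. Then $R=\Omega\,\Sigma\,\Omega^T$ is symmetric and orthogonal, and it commutes with $A$.

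For any $n\times n$ matrix $X$ we write $X_i=V_i^TXV_i$, and for any $3\times3$ matrix $Y$ we write $L_c(Y)=(I-u_cu_c^T)Yu_c$. The Frobenius norm satisfies

$$\sum_i\|X_i\|_F^2\le\|X\|_F^2,\qquad \|L_c(Y)\|\le\|Y\|_F. \tag{2.1}$$

The symmetric matrix $R_i$ preserves the plane orthogonal to $u_{\chi(i)}$, so $u_{\chi(i)}$ is one of its eigenvectors. When the two signs differ, $R_i$ has both the eigenvalues $1$ and $-1$. Now a symmetric matrix with the eigenvectors $u_1$, $u_2$ and $u_3$ is a multiple of $I$. Since $\|R_i\|_2\le1$, compactness provides an absolute constant $\kappa>0$ such that

$$L_{\chi(i)}(R_i)=0\ \text{ for all } i,\qquad \sum_{c=1}^3\|L_c(R_i)\|^2\ge\kappa\ \text{ for at least } N/2 \text{ values of } i. \tag{2.2}$$

Next we consider the quantities

$$H(R)=-\sum_{x,y}R_{xy}^2\log_2R_{xy}^2,\qquad W(R)=\sum_{x,y}|x-y|\,R_{xy}^2,$$

the use of the first one for counting rotations being due to Ailon (2013). Both vanish at $\Sigma$. When two rows of an orthogonal matrix are rotated, the sum of squares $s_y$ of their elements in column $y$ is preserved, and $\sum_ys_y=2$. These two elements contribute between $-s_y\log_2s_y$ and $s_y-s_y\log_2s_y$ to $H$. If the rows are consecutive, their contribution to $W$ changes by at most $s_y$. Rotations of columns are analogous. Thus $H(R)\le4m$, and $W(R)\le4m$ in case (b).

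For statement (a), we choose $\chi$ so that

$$\Big|\sum_{\chi(i)=c}\cos i\ell\theta-\tfrac13\sum_{i=1}^N\cos i\ell\theta\,\Big|\le(N\log N)^{1/2} \tag{2.3}$$

holds for every $c$ and every integer $\ell$. Only $3(N+2)$ conditions occur, and by Hoeffding's inequality a random $\chi$ violates each one with probability at most $2N^{-2}$, so this choice is possible. We define the seminorms

$$p(X)^2=\sum_i\|L_{\chi(i)}(X_i)\|^2,\qquad q(X)^2=\tfrac13\sum_i\sum_c\|L_c(X_i)\|^2,$$

which are at most $\|X\|_F^2$. Let $S$ retain the elements of $R$ that satisfy $R_{xy}^2\ge n^{-1/4}$, and put $E=R-S$. Then

$$\sum_{x,y}|S_{xy}|\le n^{9/8},\qquad \|E\|_F^2\le 4H(R)/\log_2n\le16m/\log_2n.$$

The form of $v_i$ shows that, as a function of $i$, each element of $S_i$ is a combination of the functions $\cos i\ell\theta$, the moduli of the coefficients summing to at most $Cn^{1/8}$. Hence $\|L_c(S_i)\|^2$ is also such a combination, with the bound $Cn^{1/4}$. Condition (2.3) gives $|p(S)^2-q(S)^2|=o(n)$. Using (2.2), we find

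$$(\kappa N/6)^{1/2}\le q(R)\le q(S)+\|E\|_F\le p(S)+\|E\|_F+o(n^{1/2})\le2\|E\|_F+o(n^{1/2}),$$

which proves (a).

For statement (b), we let $\chi$ take the values $1,2,3$ cyclically, and we put $D=\sum_{i<N}\|R_{i+1}-R_i\|_F^2$. The first part of (2.2) implies

$$\sum_c\|L_c(R_i)\|^2\le\|R_{i+1}-R_i\|_F^2+\|R_{i+2}-R_i\|_F^2,\qquad i\le N-2,$$

so the second part gives $5D\ge\kappa(N/2-2)$.

Let $0<\varepsilon<1$ and $N\ge1/\varepsilon$. We now let $S$ retain the elements of $R$ that satisfy $|x-y|\le\varepsilon N$ and lie in one of the three diagonal $N\times N$ blocks. The other elements with $|x-y|\le\varepsilon N$ occupy at most $C\varepsilon N$ rows, so

$$\|R-S\|_F^2\le C\varepsilon N+4m/(\varepsilon N).$$

Each $S_i$ is diagonal, and a block $Z$ of $S$ gives it the element

$$\sum_\ell t_\ell\cos i\ell\theta-\sum_\ell h_\ell\cos i\ell\theta,\qquad t_\ell=\sum_{x-y=\ell}\frac{Z_{xy}}{N+1},\quad h_\ell=\sum_{x+y=\ell}\frac{Z_{xy}}{N+1}.$$

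The Cauchy–Schwarz inequality and $\|Z\|_F^2\le N$ imply $\sum t_\ell^2\le1$ and $\sum h_\ell^2\le2\varepsilon$. Further, $t_\ell$ is zero unless $|\ell\theta|\le\pi\varepsilon$. Parseval's identity for the period $2N+2$, applied to the differences of the first sum and to the second sum itself, gives $\sum_{i<N}\|S_{i+1}-S_i\|_F^2\le C\varepsilon N$. Hence (2.1) yields $D\le C\varepsilon N+Cm/(\varepsilon N)$. A sufficiently small constant $\varepsilon$ proves (b). □

Because the sets are open, they include matrices $M$ whose off-diagonals have no zeros. Theorem 2 is not needed in the sections that follow.

## 3. Reduction methods for band matrices

A symmetric matrix $M$ has *half-bandwidth $b$* if $M_{ij}=0$ whenever $|i-j|>b$. A *form of width $b$* is an expression $M+U\Phi U^T$, where $M$ has half-bandwidth $b$, $U$ has at most $b$ columns, and $\Phi$ is symmetric. An orthogonal matrix $Q$ has *cost $z$* if it is held in $\mathcal O(z)$ storage in a way that gives $Qv$ and $Q^Tv$ in $\mathcal O(z)$ operations.

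A *staircase* is a symmetric block tridiagonal matrix whose subdiagonal blocks have full row rank, and its *depth* is the number of diagonal blocks. The orders of these blocks cannot increase down the diagonal.

Our first lemma combines standard techniques, namely the chasing of unwanted elements, as in Section 3 of Powell (1997), and the Householder sweeps of Murata and Horikoshi (1975).

**Lemma 1:** *Let $1\le c\le b\le n$, let $M$ be a symmetric $n\times n$ matrix of half-bandwidth $b$, and let $U$ be $n\times c$. In $\mathcal O(n^2b)$ operations and $\mathcal O(n^2)$ storage, one can calculate a product $Q$ of Householder reflections of cost $n^2$, together with $Q^TU$ and $Q^TMQ$, that has the following properties. The matrix $Q^TU$ is zero below row $c$. The matrix $Q^TMQ$ has half-bandwidth $c$, and it is the direct sum of a staircase whose first block has order $c$ and a possibly empty tridiagonal matrix.*

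**Proof:** We overwrite $M$ and $U$ as the transformations are made. In the first stage we use blocks of order $b$, the last one possibly being smaller. Suppose that $M$ is block pentadiagonal, that its leading $p\times p$ block submatrix is block tridiagonal, and that $U$ is zero below block $p$. These conditions hold initially when $p$ is the number of blocks.

If $p\ge2$, we annihilate the $p$-th block of $U$ by a QR factorization that mixes blocks $p-1$ and $p$. The leading $(p-1)\times(p-1)$ block submatrix remains block tridiagonal, and the only block below the pentadiagonal part that can be nonzero is in position $(p+2,p-1)$. Such a block, in position $(i+3,i)$ say, is removed by mixing blocks $i+2$ and $i+3$, which creates at most one new one, in position $(i+5,i+2)$. Repetition restores the conditions with $p$ decreased by one. When $p=1$, a QR factorization in the first block makes $U$ zero below row $c$. This stage has $\mathcal O(n^2/b^2)$ transformations, each taking $\mathcal O(b^3)$ operations and $\mathcal O(b^2)$ storage. It leaves a half-bandwidth of $w=3b$.

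The second stage treats the columns $j=1,2,\ldots$ in turn. It employs an integer $f$, initially $c$, and it stops when $f=n$. Before column $j$ is treated, we have $j\le f\le j+c-1$, the earlier columns are zero below row $f$, and $M$ is block tridiagonal with respect to the index sets

$$I_0=[1,f],\qquad I_q=\big(f+(q-1)w,\ f+qw\big]\cap[1,n],\quad q\ge1.$$

If $j<f$ and column $j$ is zero below row $f$, we pass to the next column. Otherwise we make a sweep. A reflection on $I_1$, which may be replaced by the identity, makes column $j$ zero below row $f+1$. Then, for $q=2,3,\ldots$, a reflection on $I_q$ annihilates all but the first element of the first column of the block $(I_q,I_{q-1})$. The sweep preserves the block structure, and the new zeros are exactly the ones that allow $f$ to be increased by one, which we do.

A sweep takes $\mathcal O(nb)$ operations and $\mathcal O(n)$ storage, and there are fewer than $n$ sweeps. They alter neither $U$ nor the columns that have been treated. Column $j$ ends as zero below row $j+c$.

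We take $[1,c]$ as the first block of the staircase. Each later block consists of the indices that are added to $I_0$ while the columns of the previous block are treated. If $f$ is increased only by columns that are nonzero below row $f$, then each subdiagonal block is in echelon form with full row rank. The only other possibility is that $j=f$ and column $j$ is zero below row $j$. The first time this happens, the matrix splits after index $j$. Thereafter $j=f$ holds for every column, so the remaining part becomes tridiagonal. □

A form of width $w\le n$ can be made tridiagonal by two applications of Lemma 1. The first has $c=b=w$, zero columns being added to $U$ if necessary, and it gives the whole matrix half-bandwidth $w$. The second has $c=1$. The work is $\mathcal O(n^2w)$ and the orthogonal matrix has cost $n^2$.

To improve on these bounds, we apply a Lanczos process with deflation (see Ruhe, 1979) implicitly, by means of moments. The connection between the Lanczos process and Hankel matrices is well known (Boley, Lee and Luk, 1992), and our recursion is modelled on the fast Euclidean algorithm (Brent, Gustavson and Yun, 1980). The important feature is that new starting vectors are introduced whenever deflation occurs, which bounds the number of stages for every input.

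By the fast Fourier transform, two $\beta\times\beta$ matrix polynomials of degree $K\ge2$ can be multiplied in $\mathcal O(\beta^3K\log K)$ operations. Newton's iteration inverts a matrix power series to order $K$ within the same bound, provided that its constant term is nonsingular. The product of a matrix polynomial and a vector polynomial, or of a $K\times K$ block Toeplitz or Hankel matrix and a vector, takes $\mathcal O(\beta^2K\log K)$ operations. The required roots of unity can be found from square roots.

**Lemma 2:** *Let $A$ be a staircase of order $\nu$ and depth $m$ whose first block has order $\beta$. Let $1\le c\le\beta$, and let $K$ be a power of two that satisfies $K\ge m+\nu/c$. In $\mathcal O(\beta^3K\log^2K)$ operations and $\mathcal O(\beta^2K\log^2K)$ storage, one can calculate an orthogonal matrix $Q$ of cost $\beta^2K\log^2K$ and the matrix $Q^TAQ$, which is block tridiagonal with blocks of order at most $c$.*

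**Proof:** For a matrix $S$ with $\nu$ rows and a matrix polynomial $P(x)=\sum P_jx^j$, we write

$$S\circ P=\sum_jA^jSP_j,\qquad \mu_k(S)=S^TA^kS.$$

Then $(S\circ P)\circ P'=S\circ(PP')$, and

$$\mu_k(S\circ P)=\sum_{i,j}P_i^T\,\mu_{i+j+k}(S)\,P_j. \tag{3.1}$$

*The initial moments.* For $0\le i<m$, let $X_i$ be the $\nu\times\beta$ matrix that consists of the coordinate vectors of the $(i+1)$-th block followed by zero columns, and let $X_{-1}=X_m=0$. Put $D_i=X_i^TAX_i$ and $C_i=X_{i-1}^TAX_i$, except that $C_0=I$. We have

$$AX_i-X_iD_i-X_{i-1}C_i=X_{i+1}(X_{i+1}^TAX_i).$$

By the full row rank condition, we can find in $\mathcal O(\beta^3)$ operations a nonsingular $J_i$ such that the right hand side times $J_i$ is $X_{i+1}$. Thus

$$[X_i,X_{i+1}]=[X_{i-1},X_i]\circ\Psi_i,\qquad \Psi_i(x)=\begin{pmatrix}0&-C_iJ_i\\ I&(xI-D_i)J_i\end{pmatrix},\qquad 0\le i<m. \tag{3.2}$$

In particular, the columns of $A^kX_0$, $0\le k<m$, span $\mathcal R^\nu$.

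Define $W_i(x)=X_0^T(xI-A)^{-1}X_i$ for $i\ge0$, and $W_{-1}=I$. The identity $(xI-A)^{-1}A=x(xI-A)^{-1}-I$, with $X_0^TX_0=I$ and $X_0^TX_i=0$ for $i\ge1$, shows that $[W_i,W_{i+1}]=[W_{i-1},W_i]\,\Psi_i$. Let $\Pi=\Psi_0\Psi_1\cdots\Psi_{m-1}$. Its block $\Pi_{22}$ has degree $m$ and the nonsingular leading coefficient $J_0J_1\cdots J_{m-1}$. Therefore $W_m=0$ gives

$$\sum_{k\ge0}\mu_k(X_0)\,x^{-k-1}=W_0(x)=-\Pi_{12}(x)\,\Pi_{22}(x)^{-1}.$$

We form $\Pi$ by a balanced binary tree of products. One series inversion and one product then provide $\mu_k(X_0)$, $0\le k\le2K$. The work so far is $\mathcal O(\beta^3K\log^2K)$.

*The new basis.* We define $\nu\times c$ matrices $Y_i$ and $\nu\times\beta$ matrices $R_i$, which will not be formed explicitly. Let $Y_{-1}=0$, let $Y_0$ be the first $c$ columns of $X_0$, and let $R_0=X_0-Y_0Y_0^TX_0$. For $i\ge0$, put

$$Z_i=AY_i-Y_i(Y_i^TAY_i)-Y_{i-1}(Y_{i-1}^TAY_i).$$

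Apply the Gram–Schmidt process to the columns of $[Z_i,R_i]$ from left to right, discarding dependent columns, until $c$ orthonormal vectors have been found or no columns remain. These vectors, followed if necessary by zero columns, form $Y_{i+1}$. Finally, set $R_{i+1}=R_i-Y_{i+1}Y_{i+1}^TR_i$.

Let $\mathcal Y_i$ be the span of the columns of $Y_0,\ldots,Y_i$. We claim that the nonzero ones are orthonormal, that $A\mathcal Y_{i-1}\subset\mathcal Y_i$, and that $R_i$ is the projection of $X_0$ onto $\mathcal Y_i^\perp$. If these statements hold for $i$, then $Y_j^TAY_i=0$ for $j\le i-2$, so $Z_i$ is the projection of $AY_i$ onto $\mathcal Y_i^\perp$. Because $Z_i$ has only $c$ columns and they are taken first, its range is contained in the range of $Y_{i+1}$. Hence the statements hold for $i+1$.

If $R_i\ne0$, then $Y_i$ has $c$ nonzero columns. Therefore $R_i=0$ occurs for some $i\le\nu/c$. For this $i$, the space $\mathcal Y_i$ contains the range of $X_0$, so $\mathcal Y_{i+m-1}=\mathcal R^\nu$. It follows that the nonzero columns of $Y_0,\ldots,Y_{K-1}$ form an orthogonal matrix $Q$, and that $Q^TAQ$ has the required structure.

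*The recursion.* Put $S_i=[Y_{i-1},Y_i,R_i]$, which has at most $3\beta$ columns. Every vector of the $i$-th stage is a combination of the columns of $[S_i,AS_i]$, whose scalar products are the elements of $\mu_0(S_i)$, $\mu_1(S_i)$ and $\mu_2(S_i)$. From these three matrices, $\mathcal O(\beta^3)$ operations give a polynomial $\Theta_i$ of degree at most one such that $S_{i+1}=S_i\circ\Theta_i$. They also identify the nonzero columns of $Y_i$, and they include the blocks $Y_i^TAY_i$ and $Y_{i-1}^TAY_i$ of $Q^TAQ$.

Let $\ell\ge2$ be a power of two. Given $\mu_k(S_i)$, $0\le k\le2\ell$, we perform $\ell$ stages and form $\Theta_i\cdots\Theta_{i+\ell-1}$ as follows. A recursive call performs the first $\ell/2$ stages and returns their product $P$, of degree at most $\ell/2$. Formula (3.1) gives $\mu_k(S_{i+\ell/2})$, $0\le k\le\ell$, by two convolutions. A second call performs the other stages, and the two products are multiplied. The work $t(\ell)$ satisfies $t(\ell)\le2t(\ell/2)+\mathcal O(\beta^3\ell\log\ell)$. Since $S_0=X_0C$ for a known constant matrix $C$, the initial moments are available, and all $K$ stages take $\mathcal O(\beta^3K\log^2K)$ operations. We retain the tree of products.

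*Products with $Q$.* Any $y\in\mathcal R^\nu$ can be distributed among vectors $\tilde y_i$, by inserting zeros, so that

$$Qy=\sum_{i<K}S_i\tilde y_i=X_0\circ\Big(C\sum_{i<K}\Theta_0\cdots\Theta_{i-1}\tilde y_i\Big).$$

Let $Gy$ be the vector of coefficients of the polynomial in brackets, whose degree is less than $K$. At each node of the tree, the partial sum is the sum from the left child plus the product of the left child times the sum from the right child. Thus $Gy$ takes $\mathcal O(\beta^2K\log^2K)$ operations. The same bound holds for products with $G^T$, the tree being traversed in the opposite direction and each convolution being replaced by its transpose, which is a block Toeplitz product.

Writing $\mathcal K=[X_0,AX_0,\ldots,A^{K-1}X_0]$, we have $Q=\mathcal KG$. The same construction with the recurrence (3.2) gives a matrix $F$ that satisfies $I=\mathcal KF$, with the same bounds on the work. Consequently,

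$$Q=F^T(\mathcal K^T\mathcal K)\,G.$$

The middle factor is the block Hankel matrix of the moments $\mu_k(X_0)$, which completes the proof. □

Lemma 2 is efficient only for small depths, and a band matrix may generate a deep and narrow staircase. The next lemma avoids this difficulty by cutting each staircase at a prescribed depth. The part beyond the cut is narrow already, and the elements that are cut form a matrix of low rank.

**Lemma 3:** *Let $1\le b\le n$ and $z=n^2(b/n)^{1/5}$, and let the $n\times n$ matrix $A$ be given in a form of width $5b$. In $\mathcal O(bz)$ operations and $\mathcal O(z)$ storage, one can calculate an orthogonal matrix $Q$ of cost $z$ and a form of width $b$ for $Q^TAQ$. If $b=1$, then $Q^TAQ$ is tridiagonal.*

**Proof:** Put $N=n/b$, so $z=b^2N^{9/5}$. If $N<32$, we form $A$ and make it tridiagonal by Householder's method. Otherwise we write $A=M+U\Phi U^T$, where $U$ has exactly $5b$ columns, and we set $p=\lfloor N^{1/5}\rfloor$. We divide the indices into $p$ consecutive pieces whose lengths $n_i$ differ by at most one, so $n_i\ge16b$.

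Let $M^{(i)}$ be the principal submatrix of $M$ on the $i$-th piece. Let $V^{(i)}$ be the $n_i\times15b$ matrix whose columns are the first $5b$ and the last $5b$ coordinate vectors of the piece, and the restrictions to the piece of the columns of $U$. Then

$$A=\bigoplus_iM^{(i)}+V\Gamma V^T,\qquad V=\bigoplus_iV^{(i)},$$

where $\Gamma$ is a known symmetric matrix of order $\beta=15bp$.

We apply Lemma 1 to each pair $M^{(i)}$, $V^{(i)}$, both of its width parameters being $15b$. The total work is $\mathcal O(n^2b/p)=\mathcal O(bz)$, and the direct sum of the orthogonal matrices has cost $n^2/p=\mathcal O(z)$. Each piece becomes a staircase and a tridiagonal matrix. The term $V\Gamma V^T$ is now confined to the first blocks of the $p$ staircases, and its elements are found in $\mathcal O(\beta^3)$ operations.

Let $m=\lceil2N\rceil$. We call the first $m$ blocks of each staircase, or all of them if there are fewer, the *head* of the piece. The rest of the piece is its *tail*. In the $i$-th staircase, any block after the $m$-th has order at most $n_i/(m+1)$, and

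$$\sum_i\frac{n_i}{m+1}=\frac n{m+1}<\frac b2. \tag{3.3}$$

Hence every tail has half-bandwidth $b$. Moreover, the elements that link the heads to the tails form a matrix $EF^T+FE^T$, where the columns of $E$ are the coordinate vectors of the $(m+1)$-th blocks. By (3.3), the matrix $[E,F]$ has fewer than $b$ columns. It will provide the low rank part of the new form, and it is empty if $b=1$.

After these links are removed, the matrix is the direct sum of the tails and a matrix $A'$ on the union of the heads. We order the indices of $A'$ by taking all the first blocks, then all the second blocks, and so on. Each subdiagonal block of $A'$ is then a direct sum of matrices of full row rank, and $V\Gamma V^T$ affects only the first diagonal block. Thus $A'$ is a staircase of depth at most $m$ whose first block has order $\beta$.

We apply Lemma 2 to $A'$ with $c=\lceil b/2\rceil$, letting $K$ be the least power of two that is at least $m+2N$. The result has half-bandwidth $2c-1\le b$. The new orthogonal matrix has cost

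$$\beta^2K\log^2K=\mathcal O(b^2N^{7/5}\log^2N)=\mathcal O(z),$$

and the work is $\mathcal O(b^3N^{8/5}\log^2N)=\mathcal O(bz)$. Transforming the columns of $[E,F]$ takes another $\mathcal O(bz)$ operations. The required $Q$ is the product of the transformations of the pieces, a permutation, and the transformation of $A'$. □

## 4. Updating methods

We keep a form of width $b$ for every power of two $b\le n$, renewing it every $b$ steps. Hierarchies of this kind, and the device of spreading each renewal over the following steps, come from the theory of dynamic data structures (Bentley and Saxe, 1980; Overmars and van Leeuwen, 1981). Obozov and Gasnikov (2026) use a similar schedule, with fast matrix multiplication, for the inverse matrices of a cutting plane method.

**Proof of Theorem 1:** We assume $n\ge2$, and we let $b^*$ be the greatest power of two that does not exceed $n$. We put $z_b=n^2(b/n)^{1/5}$. The essential property of these numbers is the bound

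$$z_1+z_2+z_4+\cdots+z_{b^*}=\mathcal O(n^2). \tag{4.1}$$

For each $b\in\{2,4,\ldots,b^*\}$ and each multiple $\tau$ of $b$, there is a *record* $[b,\tau]$. If $b<b^*$, its *parent* is $[2b,\sigma]$, where $\sigma$ is the multiple of $2b$ such that $\tau-\sigma$ is $2b$ or $3b$. The record holds an orthogonal matrix $Q[b,\tau]$ of cost $z_b$, and we define

$$\Omega[b^*,\tau]=Q[b^*,\tau],\qquad \Omega[b,\tau]=\Omega[2b,\sigma]\,Q[b,\tau]\quad(b<b^*).$$

We say that the record is *ready* on step $k$ if it also holds a form of width $b$ for $\Omega[b,\tau]^TB_\tau\,\Omega[b,\tau]$ and the vectors $\Omega[b,\tau]^Tr_i$, $\tau<i\le k$.

The record $[b,\tau]$ is built during steps $\tau+1,\ldots,\tau+b$. It will be ready, after receiving its share of the work, on each of the steps $\tau+b,\ldots,\tau+3b$, and it is discarded before the next step. Thus at most three records exist for each $b$. Its parent is ready on steps $\sigma+2b,\ldots,\sigma+6b$, which include all the steps $\tau,\ldots,\tau+3b$. Within each step, the records are treated in decreasing order of $b$. We also keep $B_k$ explicitly, and the most recent $3b^*$ pairs $(\phi_i,r_i)$.

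The first $b/2$ steps of the construction provide $Q[b,\tau]$ and the form. If $b=b^*$, we copy $B_\tau$ before it is changed on step $\tau+1$, and we make the copy tridiagonal by Householder's method. If $b<b^*$, the parent supplies a form of width $2b$ for the transformed $B_\sigma$, and the transformed vectors $r_i$, $\sigma<i\le\tau$, of which there are at most $3b$. Together they give a form of width $5b$ for $\Omega[2b,\sigma]^TB_\tau\,\Omega[2b,\sigma]$, to which we apply Lemma 3. In both cases the work is $\mathcal O(bz_b)$, so it is sufficient to perform $\mathcal O(z_b)$ operations of it on each step.

On step $\tau+b/2+j$, where $1\le j\le b/2$, we transform $r_{\tau+2j-1}$ and $r_{\tau+2j}$. These vectors have arrived, because $2j\le b/2+j$. Each one requires a single product with $Q[b,\tau]^T$, applied to the corresponding vector of the parent, or to $r_i$ itself if $b=b^*$. Hence the record is ready on step $\tau+b$. One such product on each later step keeps it ready.

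Each record therefore requires $\mathcal O(z_b)$ operations per step, and $\mathcal O(z_b+nb)=\mathcal O(z_b)$ storage. By (4.1), the totals are $\mathcal O(n^2)$.

At the end of step $k$, we take the record $[2,\sigma]$ for which $k-\sigma$ is $2$ or $3$. It is ready, and it supplies a form of width $5$ for $\Omega[2,\sigma]^TB_k\,\Omega[2,\sigma]$. Lemma 3 with $b=1$ gives a tridiagonal matrix $M_k$ and an orthogonal matrix $Q$ in $\mathcal O(z_1)$ operations, and we set $\Omega_k=\Omega[2,\sigma]\,Q$. This product has one factor of cost $z_b$ for each $b$, and all its factors are in storage. Thus (4.1) establishes statement (b).

It remains to start the procedure. We define $B_k=B_0$ and $r_k=0$ for $k\le0$, and we find a product $Q_0$ of reflections such that $Q_0^TB_0Q_0$ is tridiagonal, taking $Q_0=I$ if $B_0$ has this property already. The only records with negative $\tau$ that are needed are $[b,-b]$ and $[b,-2b]$, and this set contains their parents. We give all of them the form $Q_0^TB_0Q_0$, their orthogonal matrices being $Q_0$ if $b=b^*$ and $I$ otherwise. □

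We now show that no amount of stored information can reduce the order of the work when the right hand side of (1.1) is new data. The argument is the classical one of counting independent parameters (see Winograd, 1970).

**Theorem 3:** *Let $B$ be symmetric and positive definite, its elements on and above the diagonal being algebraically independent over the rationals. Let any finite set of real numbers be stored in advance. Then, for almost every $g\in\mathcal R^n$, any sequence of operations that produces $B^{-1}g$ from $g$ and the stored numbers has length at least $\frac12n(n+1)$.*

**Proof:** Let $\mathcal F$ be the algebraic closure of the field generated by the stored numbers and the elements of $B$. It is countable, so the components of almost every $g$ are algebraically independent over $\mathcal F$. We call a number of the calculation *active* if it is a component of $g$ or the result of an operation with an active operand. All the other numbers are in $\mathcal F$, so the components of $B^{-1}g$ are active.

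Let $\mathcal F_0\subset\mathcal F$ be generated over the rationals by the inactive operands of the operations that have an active operand. Each operation contributes at most one generator, and every active number is algebraic over $\mathcal F_0(g)$. Thus, if $h^T$ is a row of $B^{-1}$, there is a nonzero polynomial $P(x,y)$ over $\mathcal F_0$ such that $P(g,h^Tg)=0$. The independence of the components of $g$ implies that $P(x,h^Tx)$ vanishes identically.

We pick $n$ linearly independent rational vectors $x$ for which $P(x,\cdot)$ is not the zero polynomial. Each $h^Tx$ is algebraic over $\mathcal F_0$, and hence so is every component of $h$. It follows that all the elements of $B$ are algebraic over $\mathcal F_0$, which requires at least $\frac12n(n+1)$ generators. □

The hypothesis on $B$ holds for $I+\sum_{i=1}^kr_ir_i^T$ with almost all choices of the vectors when $k\ge n$, and $-B^{-1}g$ is the trust region step whenever its length is at most $\Delta$. Therefore the order in Theorem 1 is optimal for the task of making an update and then finding a step for a given gradient.

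## 5. Conclusions

Theorem 1 reduces both the work per iteration and the storage of Powell's fastest method from $\mathcal O(n^{11/5})$ to $\mathcal O(n^2)$. The bound holds on every iteration, and the matrix of the system (1.3) is tridiagonal. Two variations deserve attention.

The first one avoids polynomials. In Section 4 we may replace Lemma 3 by the two applications of Lemma 1 that are described after that lemma, or by Householder's method if $5b>n$. Then every $z_b$ is replaced by $n^2$, and the proof is otherwise unchanged. Thus the conclusions of Theorem 1 hold with $\mathcal O(n^2\log n)$ instead of $\mathcal O(n^2)$ for a procedure whose only transformations are Householder reflections.

The second variation identifies the leading constant. The sum (4.1) is dominated by the greatest values of $b$, and Strassen's (1969) multiplication allows them to be dropped. We let $\omega=\log_27$. We use the result that a QR factorization of a $2h\times h$ matrix, including the orthogonal factor, takes $\mathcal O(h^\omega)$ operations (Demmel, Dumitriu and Holtz, 2007).

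**Theorem 4:** *Suppose that each iteration forms one trial step, receives at most one new gradient, and applies at most one BFGS, DFP, symmetric Broyden or symmetric rank one update for that step. If Strassen's multiplication is used, then, after $\mathcal O(n^3)$ preliminary operations, the average work per iteration is at most $4n^2+\mathcal O(n^{79/40})$, plus $\mathcal O(n)$ for each trial $\lambda$.*

**Proof:** We take $n$ large, we redefine $b^*$ to be the greatest power of two that does not exceed $n^{7/8}$, and we divide the iterations into cycles of length $h=b^*/2$. At the start of each cycle we have an explicit orthogonal matrix $P$ such that $\widetilde B=P^TBP$ has half-bandwidth $b^*$. During the cycle we apply the procedure of Section 4 to $\widetilde B$, without forming the dense updated matrix.

There are at most $b^*$ steps, so the only records for $b=b^*$ have $\tau\le0$. They hold the initial $\widetilde B$ and the orthogonal matrix $I$. The other starting records are obtained by applying Lemma 3 for $b=b^*/2,b^*/4,\ldots,2$, which takes $\mathcal O(b^*z_{b^*})$ operations per cycle. Each step, and each product with $\Omega_k$ or $\Omega_k^T$, takes $\mathcal O(z_{b^*})=\mathcal O(n^{79/40})$ operations.

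The four updating formulae are invariant under orthogonal changes of variables. They require only vector operations and one product with the current matrix, which is available from $\Omega_kM_k\Omega_k^T$. Hence the whole iteration can be done in the transformed variables, except that the new gradient is multiplied by $P^T$ and the trial step is multiplied by $P$. These two products take at most $4n^2$ operations.

At the end of the cycle we form the new $\widetilde B$, working with blocks of order $h$. We make it block tridiagonal by $\mathcal O(n^2/h^2)$ transformations that each mix two consecutive blocks, treating the block columns from left to right and each one from the bottom upwards. Every transformation is obtained from a QR factorization and is applied to $\mathcal O(n/h)$ blocks of $\widetilde B$ and $P$. The current gradient is then transformed again. The work is $\mathcal O(n^3h^{\omega-3})$ per cycle, which is $\mathcal O(n^3h^{\omega-4})=\mathcal O(n^{1.96})$ per iteration. □

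For comparison, the usual line search implementation of the BFGS method also takes about $4n^2$ operations per iteration, for one matrix-vector product and one symmetric rank two correction.

All these results concern exact arithmetic. Lemma 2 employs moments and exact tests for zero, so we expect it to be unstable if it is programmed directly in floating point arithmetic. The constants in our bounds are large, and no numerical experiments have been made. The first variation is the more promising one for practical use. We do not know whether its logarithmic factor can be removed when only rotations, reflections and ordinary matrix multiplication are allowed, nor whether the bound of Theorem 2(a) can be raised to $n^2$.
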